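# Penalty Parameters and Worst-Case Complexity of an Augmented Lagrangian Algorithm for Optimization with Nondegenerate Equality Constraints and Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how small the penalty parameters of an augmented Lagrangian method should be when linear constraints are kept in the subproblems. The problem may be nonconvex. We assume bounded Lipschitz derivatives and a uniform rank condition on the constraint gradients. Each subproblem is stopped by a relative test, and its solver must satisfy two descent inequalities. We prove that every penalty parameter then stays bounded away from zero, without a second-order condition and without assuming that the iterates converge. With gradient projection steps, an $\epsilon$-critical point is found in $O(\epsilon^{-2})$ evaluations. With regularized Newton steps, linearized multiplier estimates, a nearly feasible start and a sufficiently small fixed penalty parameter $\mu$, the bound is
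$$O(\mu\epsilon^{-2}+\mu^{-1/3}\epsilon^{-4/3}).$$
Both terms are unavoidable for a specified class of shifted Newton methods with fixed $\mu$. The choice $\mu=\sqrt\epsilon$ gives the optimal order $\epsilon^{-3/2}$, and within that class no other order of $\mu$ does.

**Keywords:** constrained optimization, augmented Lagrangian methods, linear constraints, evaluation complexity.

## 1 Introduction

We are concerned with the problem
$$\text{minimize } f(x)\quad\text{subject to}\quad c(x)=0,\quad x\in\mathcal B=\{x\mid Ax\ge b\},\tag{1.1}$$
where $f:\Re^n\to\Re$ and $c:\Re^n\to\Re^m$ are smooth. The components of $c$ are split into $q$ blocks $c_{[j]}$, each with a penalty parameter $\mu_j>0$. The method of Hestenes (1969) and Powell (1969) alternates between updating multipliers $\lambda$ and reducing
$$\Phi(x,\lambda,\mu)=f(x)+\lambda^Tc(x)+\sum_{j=1}^q\frac{\|c(x)_{[j]}\|^2}{2\mu_j}.\tag{1.2}$$

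Conn, Gould, Sartenaer and Toint (1996) minimize (1.2) over $\mathcal B$, so that software for linear constraints can be used. They show that the $\mu_j$ stay bounded away from zero under three main hypotheses: a rank condition, nonsingularity of certain second-order matrices, and convergence of the iterates to a single point. For their updating rules, the last hypothesis cannot be dropped (Conn, Gould and Toint, 1991). Later work weakens the rank condition but keeps a second-order one (Fernández and Solodov, 2012; Birgin, Fernández and Martínez, 2012).

This leaves two questions. Can the parameters be kept away from zero under the rank condition alone? If so, is that the most efficient policy?

We answer the first question positively, by changing the stopping rule and the penalty test (Theorem 4.2 and Corollary 4.3). No proximal term is added to (1.2), and the first-order multiplier update is neither damped nor safeguarded.

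For the shifted Newton methods of Section 7, the worst-case answer to the second question is negative. Two effects compete. Freezing the multipliers creates negative curvature of order $\mu$ in the subproblem. Curvature of the constraints creates an error of order $\|s\|^4/\mu$ in its quadratic model. Under the assumptions of Theorem 5.2, the resulting cost is
$$O(\mu\epsilon^{-2}+\mu^{-1/3}\epsilon^{-4/3}),\tag{1.3}$$
and Theorem 7.1 gives matching lower bounds for fixed $\mu$. A constant $\mu$ costs $\epsilon^{-2}$. The value $\mu=\epsilon$, typical of the quadratic penalty method, costs $\epsilon^{-5/3}$. The value $\mu=\sqrt\epsilon$ costs $\epsilon^{-3/2}$. The exponents $2$ and $3/2$ are optimal for first- and second-order methods respectively, even without constraints (Carmon, Duchi, Hinder and Sidford, 2020).

The closest complexity results are the following.

- Birgin and Martínez (2020) and Grapiglia and Yuan (2021) obtain their best bounds by *assuming* that the penalty parameter stays away from zero.
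- Constant parameters have been justified for proximal or linearized variants. See Xie and Wright (2021) and Liu, Deng, Wang and Wen (2026) for $\mathcal B=\Re^n$, Zhang and Luo (2022) for linear $c$, and Zhu and Li (2026) for inequality constraints.
- With second-order inner solvers, Goyens and Grapiglia (2026) obtain order $\epsilon^{-2}$ for the quadratic penalty method, under a regularity condition weaker than ours. He, Lu and Pong (2023) obtain order $\epsilon^{-7/2}$, up to logarithms, for second-order points with an augmented Lagrangian method.
- The order $\epsilon^{-3/2}$ is known for target-following methods (Cartis, Gould and Toint, 2013). We know of no earlier proof of it for a method of multipliers on nonlinear constraints, nor of the law (1.3).

Several ingredients are borrowed. Relative stopping rules were used by Hager (1993) and by Dostál, Friedlander and Santos (2003). Dostál (2005) combined such a rule with a test on $\Phi$ to bound the penalty in convex quadratic programming. Bounding multiplier changes by primal steps, and monitoring the resulting balance, appears in Bolte, Sabach and Teboulle (2018). Linearized multiplier estimates are familiar from Gould (1989) and Gill and Robinson (2012). Our Newton step modifies cubic regularization (Nesterov and Polyak, 2006).

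Section 2 gives the assumptions and Section 3 the algorithm. Section 4 treats global convergence and Section 5 Newton inner iterations. Second-order conditions, lower bounds and extensions follow in Sections 6 to 8.

## 2 The problem and related notation

Let $g$ be the gradient of $f$, $J$ the Jacobian of $c$, and $\ell(x,y)=f(x)+y^Tc(x)$. Norms are Euclidean.

**AS1:** $\mathcal B$ is nonempty and the rows of $A$ have unit norm.

**AS2:** $f\ge f_{\rm low}$ on $\mathcal B$. For some $L\ge1$, both $g$ and $J$ are bounded by $L$ and $L$-Lipschitz on $\mathcal B$.

The rows of $A$ need not be independent, so linear equalities are included.

Let $M$ be the diagonal matrix equal to $\mu_jI$ on block $j$, and put $\|v\|_\mu^2=v^TMv$. The *first-order multiplier estimate* is
$$\bar\lambda(x)=\lambda+M^{-1}c(x),$$
so that $\nabla_x\Phi=\nabla_x\ell(x,\bar\lambda(x))$. With $\bar\lambda=\bar\lambda(x)$ and $\Delta c=c(x+s)-c(x)$, expansion of the squares gives
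$$\Phi(x+s)-\Phi(x)=\ell(x+s,\bar\lambda)-\ell(x,\bar\lambda)+\tfrac12\Delta c^TM^{-1}\Delta c.\tag{2.1}$$

Let $\mathcal N(x)$ be the normal cone of $\mathcal B$ at $x$, and set
$$r(x,y)={\rm dist}\big(-\nabla_x\ell(x,y),\mathcal N(x)\big).$$
A pair $(x,y)$ with $x\in\mathcal B$ is *$\epsilon$-critical* if $r(x,y)\le\epsilon$ and $\|c(x)\|\le\epsilon$.

Following Conn et al. (1996), a linear constraint is *dominant* at $x$ if its slack is at most a tolerance $\omega$. The columns of $Z(x)$ are an orthonormal basis of the null space of the dominant rows.

**AS3:** All iterates lie in a set $\Omega\subseteq\mathcal B$. There are $\omega\in(0,1]$ and $\nu_1,\dots,\nu_q>0$ such that
$$\|v_{[j]}\|\le\nu_j\|Z(x)^TJ(x)^Tv\|\qquad(x\in\Omega,\ v\in\Re^m,\ 1\le j\le q).\tag{2.2}$$

This is a uniform version of their rank condition. Corollary 4.3 and Section 8.2 give conditions under which it holds. We write
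$$\nu^2=\sum_j\nu_j^2,\qquad\kappa_1=\max\{2(L+1)/\omega,\ L(1+\nu(L+1))\}.$$

If $x'\in\mathcal B$ and $\|x'-x\|\le\omega$, every constraint active at $x'$ is dominant at $x$. Hence
$$\|Z(x)^Td\|\le{\rm dist}(-d,\mathcal N(x'))\quad\text{for all }d.\tag{2.3}$$
The next lemma is a two-point form of Lemma 4.4 of Conn et al. (1996).

**Lemma 2.1** *Suppose that AS1–AS3 hold and $x,x'\in\Omega$. Then, for every $y$,*
$$\|y_{[j]}\|\le\nu_j(L+r(x,y)).\tag{2.4}$$
*If $r=r(x,y)\le1$ and $r'=r(x',y')\le1$, then*
$$\|(y-y')_{[j]}\|\le\kappa_1\nu_j\min\{1,\ \|x-x'\|+r+r'\}.\tag{2.5}$$

**Proof.** By (2.3), $\|Z(x)^TJ(x)^Ty\|\le L+r(x,y)$, which gives (2.4). The left side of (2.5) is therefore at most $2\nu_j(L+1)\le\kappa_1\nu_j\omega$. It remains to consider $\|x-x'\|\le\omega$. In that case (2.3) gives
$$\|Z(x)^TJ(x)^T(y-y')\|\le r+r'+\|\nabla_x\ell(x,y')-\nabla_x\ell(x',y')\|.$$
The last term is at most $L(1+\|y'\|)\|x-x'\|\le\kappa_1\|x-x'\|$. Now apply (2.2). □

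## 3 Statement of the algorithm

Outer iterations are indexed by $k$. Inner iterations are indexed by $i$, consecutively over the whole run. Inner iteration $i$, within outer iteration $k$, produces a point $x_i$ and a multiplier estimate $y_i$. We write
$$s_i=x_i-x_{i-1},\qquad r_i=r(x_i,y_i),\qquad\delta_i=\Phi(x_{i-1},\lambda_k,\mu_k)-\Phi(x_i,\lambda_k,\mu_k).$$

**Algorithm 3.1**

**Step 0 [Initialization].** Choose $x_0\in\mathcal B$, $\mu_0\in(0,1]^q$, $\tau\in(0,1)$ and $\theta_1,\theta_2\in(0,1]$. Set $\lambda_0=0$ and $k=i=0$.

**Step 1 [Inner iteration].** Increase $i$ by one, and compute $x_i\in\mathcal B$ and $y_i$ with
$$\delta_i\ge\theta_1\|s_i\|^2\quad\text{and}\quad\delta_i\ge\theta_2\|s_i\|\,r_i.\tag{3.1}$$
Repeat this step until, for the first time in this outer iteration,
$$r_i\le\min\{1,\|y_i-\lambda_k\|_{\mu_k}\}.\tag{3.2}$$

**Step 2 [Multiplier update].** Set $\lambda_{k+1}=y_i$. Let $D_k$ be the sum of the $\delta_i$ over this outer iteration, and put
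$$e_{k,j}=\mu_{k,j}\|(\lambda_{k+1}-\lambda_k)_{[j]}\|^2,\qquad e_k=\sum_je_{k,j}.$$

**Step 3 [Disaggregated penalty updates].** For each $j$, set $\mu_{k+1,j}=\mu_{k,j}$ if $k=0$ or
$$e_{k,j}\le\frac{D_k+e_k+e_{k-1}}{8q}.\tag{3.3}$$
Otherwise set $\mu_{k+1,j}=\tau\mu_{k,j}$. Increase $k$ by one and return to Step 1.

We analyze the infinite run. In practice one stops at the first $\epsilon$-critical pair. The analysis allows Step 1 to be repeated indefinitely.

The standard choice is $y_i=\bar\lambda(x_i)$. Then $e_{k,j}=\|c(x_i)_{[j]}\|^2/\mu_{k,j}$, and the multiplier update raises $\Phi$ by exactly $e_k$. Test (3.3) asks whether the inner iteration has paid for block $j$'s share of this increase. Test (3.2) interrupts the inner iteration before the multipliers become too stale for that to happen.

## 4 Global convergence analysis

Define
$$\hat\mu_j=\frac1{(\kappa_1\nu_j)^2}\min\Big\{\frac{\theta_1}{512q},\ \Big(\frac{\theta_2}{160q}\Big)^2\Big\}.$$
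The central observation is that a block with $\mu_{k,j}\le\hat\mu_j$ passes its test, whatever the other parameters are.

**Lemma 4.1** *Suppose that AS1–AS3 hold. If outer iteration $k\ge1$ is completed and $\mu_{k,j}\le\hat\mu_j$, then (3.3) holds.*

**Proof.** Put $u=\sqrt{e_{k,j}}$ and $\gamma=\kappa_1\nu_j\sqrt{\mu_{k,j}}$, so that $\gamma\le1/(16\sqrt q)$. Let $i'$ and $i$ be the last inner iterations of outer iterations $k-1$ and $k$.

Suppose that (3.3) fails. Then $u>0$ and $D_k<8qu^2$. By (3.2),
$$\gamma(r_i+r_{i'})\le\gamma(\sqrt{e_k}+\sqrt{e_{k-1}})\le4\gamma\sqrt q\,u\le u/4.\tag{4.1}$$
Apply (2.5) to $y_i=\lambda_{k+1}$ and $y_{i'}=\lambda_k$. This gives $u\le\gamma<1$ and $u\le\gamma\|x_i-x_{i'}\|+u/4$. Therefore $\|x_i-x_{i'}\|\ge\rho$, where $\rho=u/(4\gamma)$.

Let $l$ be the last index in $[i',i)$ with $\|x_l-x_i\|\ge\rho$. We claim that
$$r_p\ge2u/5\qquad(l<p<i).\tag{4.2}$$
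This is clear if $r_p>1$. Otherwise, since (3.2) failed at $p$, inequalities (2.5) and (4.1) give
$$r_p>\sqrt{\mu_{k,j}}\,\|(y_p-\lambda_k)_{[j]}\|\ge u-\gamma(\rho+r_p+r_i)\ge u/2-r_p/4,$$
which proves (4.2).

The steps $s_{l+1},\dots,s_i$ have total length at least $\rho$. If $\|s_i\|\ge\rho/2$, the first part of (3.1) gives
$$D_k\ge\theta_1u^2/(64\gamma^2)\ge8qu^2.$$
If not, the other steps have total length at least $\rho/2$. The second part of (3.1) and (4.2) then give
$$D_k\ge\theta_2u^2/(20\gamma)\ge8qu^2.$$
Both cases contradict $D_k<8qu^2$. □

Our first main result follows at once.

**Theorem 4.2** *Under AS1–AS3, Algorithm 3.1 satisfies $\mu_{k,j}\ge\min\{\mu_{0,j},\tau\hat\mu_j\}$ for all $k$ and $j$.*

It also has a version under the hypotheses that Conn et al. (1996) use for global convergence alone, applied here to all inner iterates.

**Corollary 4.3** *Suppose that AS1 holds, $f$ and $c$ are twice continuously differentiable, and $\{x_i\}$ is bounded. Suppose that $J(x_*)Z_*$ has rank $m$ at every limit point $x_*$, where the columns of $Z_*$ are an orthonormal basis of the null space of the active rows of $A$. Then all penalty parameters of Algorithm 3.1 stay bounded away from zero.*

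**Proof.** Lemmas 2.1 and 4.1 need only the derivative bounds of AS2 on the closed convex hull of the iterates, where they hold by compactness.

We claim that AS3 holds on a tail of the sequence. Otherwise there are a subsequence $x_{i(l)}\to x_*$ and unit vectors $v_l\to v_*$ with $Z_l^TJ(x_{i(l)})^Tv_l\to0$, where $Z_l$ is formed with a tolerance tending to zero. The dominant constraints are eventually active at $x_*$, so the range of $Z_l$ contains that of $Z_*$. Hence $Z_*^TJ(x_*)^Tv_*=0$, a contradiction.

Thus Lemma 4.1 applies to all sufficiently late outer iterations. □

We next bound the total progress of the inner iterations. Put
$$w_i=c(x_i)-M_k(y_i-\lambda_k),\qquad\Delta_0=1+\Phi(x_0,0,\mu_0)-f_{\rm low}.$$

**Lemma 4.4** *Suppose that AS1–AS3 hold, and that either*

*(a) $y_i=\bar\lambda(x_i)$ for all $i$, or*

*(b) no penalty parameter is reduced and $w_i^TM^{-1}w_i\le\delta_i/2$ for all $i$.*

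*Then $\sum_i\delta_i$, $\sum_ke_k$ and every $c(x_i)^TM_k^{-1}c(x_i)$ are at most $\kappa_2\Delta_0$, where $\kappa_2$ depends only on $\kappa_1\nu$ and $\tau$.*

**Proof.** In this proof $C$ denotes constants depending only on $\kappa_1\nu$ and $\tau$. Lemma 2.1 gives $\|\lambda_k\|\le\kappa_1\nu$ and $e_{k,j}\le\mu_{k,j}(\kappa_1\nu_j)^2$.

Let $\varphi_k$ be the sum of the $e_{k,j}$ over the blocks that fail (3.3). Each failure multiplies $\mu_{k,j}$ by $\tau$, so $\sum_k\varphi_k\le C$. For $k\ge1$,
$$e_k\le\tfrac18(D_k+e_k+e_{k-1})+\varphi_k.$$
Summation yields
$$\sum_{l\le k}e_l\le\tfrac16\sum_{l\le k}D_l+C.\tag{4.3}$$

Steps 2 and 3 raise $\Phi$ by $e_k+\frac12(\tau^{-1}-1)\varphi_k$ in case (a). In case (b) they raise it by
$$e_k+(\lambda_{k+1}-\lambda_k)^Tw_i\le\tfrac32e_k+\tfrac14D_k.$$
By (4.3), the accumulated increases are in either case at most half the accumulated decreases, plus $C$. Therefore
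$$\Phi(x_i,\lambda_k,\mu_k)\le\Phi(x_0,0,\mu_0)+C-\tfrac12\sum_{p\le i}\delta_p.$$
On the other hand,
$$\Phi(x_i,\lambda_k,\mu_k)\ge f_{\rm low}-\|\lambda_k\|^2+\tfrac14c(x_i)^TM_k^{-1}c(x_i).$$
These two inequalities and (4.3) prove the lemma. □

A simple inner solver is *gradient projection*. It takes
$$x_i=P_{\mathcal B}(x_{i-1}-\nabla_x\Phi/\sigma),\qquad y_i=\bar\lambda(x_i).$$
The number $\sigma$ starts at one, is carried from step to step, and is doubled until
$$\delta_i\ge\tfrac12\sigma\|s_i\|^2\quad\text{and}\quad r_i\le2\sigma\|s_i\|.\tag{4.4}$$
The projection satisfies $\nabla_x\Phi^Ts_i\le-\sigma\|s_i\|^2$ and $-\nabla_x\Phi-\sigma s_i\in\mathcal N(x_i)$. By (2.1) and its derivative in $s$, (4.4) therefore holds once
$$\sigma\ge L(1+\|\bar\lambda(x_{i-1})\|)+L^2/\min_j\mu_{k,j}.\tag{4.5}$$
Thus (3.1) holds with $\theta_1=1/2$ and $\theta_2=1/4$.

**Theorem 4.5** *Suppose that AS1–AS3 hold, $y_i=\bar\lambda(x_i)$, and $\delta_i\ge\theta_3r_i^2$ for all $i$ and some $\theta_3>0$. For $\epsilon\in(0,1)$, at most*
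$$\kappa_2\Delta_0(1+1/\theta_3)\,\epsilon^{-2}$$
*pairs $(x_i,y_i)$ fail to be $\epsilon$-critical. Every limit point of $\{x_i\}$ is a Kuhn–Tucker point. Gradient projection satisfies these conditions on the inner solver, and rejects only finitely many trial steps.*

**Proof.** Here $\|c(x_i)\|\le\|y_i-\lambda_k\|_{\mu_k}$. If (3.2) fails and $r_i\le\epsilon$, the pair is therefore $\epsilon$-critical. The same is true if (3.2) holds and $e_k\le\epsilon^2$. Every other pair has $\delta_i>\theta_3\epsilon^2$, or ends an outer iteration with $e_k>\epsilon^2$. Lemma 4.4 bounds their number.

Hence $r_i\to0$ and $c(x_i)\to0$. The $y_i$ are bounded by (2.4) and $\mathcal N$ has closed graph, which gives the statement about limit points.

For gradient projection, Theorem 4.2 and Lemma 4.4 bound the right side of (4.5). So $\sigma$ is bounded, and (4.4) gives $\delta_i\ge r_i^2/(8\sigma)$. □

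## 5 Complexity analysis for Newton inner iterations

Let $H(x,y)=\nabla_{xx}\ell(x,y)$. We need more smoothness, but no condition on the sign or rank of this matrix.

**AS4:** $f$ and $c$ are twice continuously differentiable. For each $y$, the map $H(\cdot,y)$ is bounded by $L(1+\|y\|)$ on $\mathcal B$, and Lipschitz there with the same constant.

Write $\alpha=\max_j\mu_j$ and $\beta=\min_j\mu_j$. At $x=x_{i-1}$, with the current multipliers, let
$$\bar\lambda=\bar\lambda(x),\qquad\pi=r(x,\bar\lambda),\qquad Q(s)=\nabla_x\Phi^Ts+\tfrac12s^T\nabla_{xx}\Phi\,s,$$
and define
$$h(t)=(\pi+\alpha)t+t^3/\beta.$$
Fix $\sigma\ge1$. A *regularized Newton step* is any $s$ with $x+s\in\mathcal B$ such that, for $t=\|s\|$,
$$Q(s)\le-\sigma th(t),\qquad{\rm dist}(-\nabla Q(s),\mathcal N(x+s))\le5\sigma h(t).\tag{5.1}$$
Any first-order critical point of $Q(s)+\sigma\|s\|h(\|s\|)$ over $\mathcal B-x$ with nonpositive value qualifies. Such points exist because this function is coercive. Finding one needs neither global minimization nor further evaluations of $f$ and $c$.

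We set $x_i=x+s$ and use the linearized estimate
$$y_i=\lambda_k+M^{-1}(c(x)+J(x)s).\tag{5.2}$$
Then $w_i=c(x+s)-c(x)-J(x)s$, so $\|w_i\|\le Lt^2/2$.

The Hessian of $\Phi$ can have a Lipschitz constant of order $1/\beta$. Nevertheless, $\sigma$ can be chosen independently of $\mu$.

**Lemma 5.1** *Suppose that AS1–AS4 hold. There is $\sigma_0$, depending only on $L$, $\nu$ and $\omega$, such that for $\sigma\ge\sigma_0$,*
$$\delta_i\ge-\tfrac12Q(s)\ge\tfrac12\sigma th(t),\qquad r_i\le6\sigma h(t),\qquad w_i^TM^{-1}w_i\le\tfrac12\delta_i.\tag{5.3}$$

**Proof.** Write $h=h(t)$, $w=w_i$ and $u=y_i-\bar\lambda=M^{-1}J(x)s$. Here $C$ denotes constants depending only on $L$, $\nu$ and $\omega$. Note that $t^2\le\frac12(\beta t+t^3/\beta)\le h$, and that $\|\bar\lambda\|\le\nu(L+\pi)$ by (2.4).

Let $R_0$ be the remainder of the second-order expansion of $\ell(\cdot,\bar\lambda)$ at $x$. Let $R_1$ be the remainder of the first-order expansion of its gradient. By AS4,
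$$\|R_1\|\le C(1+\pi)\min\{t,t^2\}\le Ch,\qquad|R_0|\le Cth.$$

We claim that
$$Lt\|u\|\le(C+\sigma/2)h.\tag{5.4}$$
Put $\bar t=\min\{\omega,1/(10L\nu)\}$. If $t>\bar t$, then $t\|u\|\le Lt^2/\beta\le Ch$. If $t\le\bar t$, multiply
$$\nabla Q(s)=\nabla_x\ell(x,\bar\lambda)+H(x,\bar\lambda)s+J(x)^Tu$$
by $Z(x)^T$, and use (2.2), (2.3) and (5.1). This gives
$$\|u\|\le5\nu\sigma h+C(\pi+t),\tag{5.5}$$
and (5.4) follows.

By (2.1) and direct expansion,
$$\begin{aligned}\Phi(x+s)-\Phi(x)-Q(s)&=R_0+u^Tw+\tfrac12w^TM^{-1}w,\\ \nabla_x\ell(x+s,y_i)-\nabla Q(s)&=R_1+(J(x+s)-J(x))^Tu.\end{aligned}$$
Also $w^TM^{-1}w\le L^2th/4$. By (5.4), the first right side is at most $(C+\sigma/4)th$, and the second has norm at most $(C+\sigma/2)h$. For large $\sigma$, (5.3) now follows from (5.1). □

Put
$$\bar\sigma=\max\{1,\sigma_0,1024q\kappa_1^2\nu^2\},\qquad\bar\alpha=\min\{1,(1920q\kappa_1\nu)^{-2}\}.$$

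**Theorem 5.2** *Suppose that AS1–AS4 hold. Run Algorithm 3.1 with (5.1)–(5.2), $\sigma\ge\bar\sigma$ and $\max_j\mu_{0,j}\le\bar\alpha$. Then no penalty parameter is reduced. For every $N\ge2$, some $i\le N$ satisfies*
$$r_i+\|c(x_i)\|\le\kappa_3\big(\alpha^{1/2}N^{-1/2}+\beta^{-1/4}N^{-3/4}\big).\tag{5.6}$$
*The constant $\kappa_3$ depends only on $L,\nu,\omega,\tau,\sigma$ and an upper bound on $\Delta_0$. Hence, for $\epsilon\in(0,1)$, an $\epsilon$-critical pair is found within*
$$O(\alpha\epsilon^{-2}+\beta^{-1/3}\epsilon^{-4/3})$$
*evaluations of $f$, $c$ and their first two derivatives.*

**Proof.** By (5.3), condition (3.1) holds with $\theta_1=512q\kappa_1^2\nu^2\alpha\le1$ and $\theta_2=1/12$. For these values $\hat\mu_j\ge\alpha$. Lemma 4.1 shows inductively that $\mu$ never changes, so case (b) of Lemma 4.4 applies.

We write $\lesssim$ for inequality up to a constant of the stated kind. Let $\pi_l$ and $t_l$ be the values of $\pi$ and $t$ at inner iteration $l$. Lemma 4.4 gives $\|M^{-1}c(x_l)\|\lesssim\beta^{-1/2}$, and this also holds for $l=0$ by the definition of $\Delta_0$. Since the $\lambda_k$ are bounded,
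$$\pi_l\lesssim\beta^{-1/2}\quad\text{for all }l.\tag{5.7}$$

Let $\hat e_l=e_k$ if inner iteration $l$ ends outer iteration $k$, and $\hat e_l=0$ otherwise. Put $d=1/N$. By Lemma 4.4 there is $i\in\{2,\dots,N\}$ with $\delta_l+\hat e_l\lesssim d$ for both $l=i-1$ and $l=i$. For these two indices, (5.3) gives
$$t_l\lesssim(\beta d)^{1/4},\qquad\alpha t_l\lesssim(\alpha d)^{1/2},\qquad\pi_lt_l\lesssim(\pi_ld)^{1/2}.\tag{5.8}$$
With (5.3) and (5.7), it follows that
$$r_{i-1}\lesssim\beta^{-1/4}d^{1/2}+(\alpha d)^{1/2}+\beta^{-1/4}d^{3/4}\lesssim(d/\beta)^{1/2}.$$

The vector $\bar\lambda$ used at iteration $i$ equals $y_{i-1}+M^{-1}w_{i-1}$, plus the multiplier change made after iteration $i-1$, if there was one. That change has norm at most $(\hat e_{i-1}/\beta)^{1/2}$. Consequently
$$\pi_i\lesssim r_{i-1}+t_{i-1}^2/\beta+(\hat e_{i-1}/\beta)^{1/2}\lesssim(d/\beta)^{1/2}.\tag{5.9}$$
Using this improved bound in (5.3), together with (5.8), we obtain
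$$r_i\lesssim\pi_it_i+\alpha t_i+t_i^3/\beta\lesssim(\alpha d)^{1/2}+\beta^{-1/4}d^{3/4}.$$

Finally,
$$\|c(x_i)\|\le\sqrt\alpha\,\|y_i-\lambda_k\|_\mu+Lt_i^2/2.$$
If (3.2) holds at $i$, then $\|y_i-\lambda_k\|_\mu\lesssim\sqrt d$. If it fails, then $\|y_i-\lambda_k\|_\mu\lesssim r_i$; this is immediate when $r_i\le1$, and follows from (2.4) when $r_i>1$. In both cases $\|c(x_i)\|\lesssim(\alpha d)^{1/2}+r_i$. □

**Corollary 5.3** *Suppose that AS1–AS4 hold, $\sigma\ge\bar\sigma$ and $\epsilon<\bar\alpha^2$. Take $\mu_{0,j}=\sqrt\epsilon$ for all $j$, and suppose that $\|c(x_0)\|^2\le\sqrt\epsilon$. Then Algorithm 3.1 with (5.1)–(5.2) finds an $\epsilon$-critical pair in $O(\epsilon^{-3/2})$ evaluations.*

**Proof.** We have $\Delta_0\le\frac32+f(x_0)-f_{\rm low}$, and both terms in Theorem 5.2 equal $\epsilon^{-3/2}$. □

## 6 Second order conditions

Suppose that each step also satisfies
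$$v^T\nabla_{xx}\Phi(x)\,v\ge-12\sigma(\pi+\alpha+t^2/\beta)\|v\|^2\tag{6.1}$$
for all $v$ orthogonal to the rows of $A$ active at $x+s$. Every local minimizer of the regularized model has this property.

**Theorem 6.1** *Under the assumptions of Corollary 5.3 and (6.1), and for sufficiently small $\epsilon$, one of the first $O(\epsilon^{-3/2})$ pairs is $\epsilon$-critical and satisfies*
$$v^TH(x_i,y_i)v\ge-\kappa_4\sqrt\epsilon\,\|v\|^2$$
*for all $v$ in the null space of $J(x_i)$ and of the active rows of $A$. The constant $\kappa_4$ is independent of $\epsilon$.*

**Proof.** Write $\mu=\sqrt\epsilon$. Take the index $i$ from the proof of Theorem 5.2, with $N$ a sufficiently large multiple of $\mu^{-3}$. By (5.8) and (5.9), $t_i+\pi_i\lesssim\mu$. For small $\epsilon$ we have $t_i\le\bar t$, so (5.5) gives $\|y_i-\bar\lambda\|\lesssim\mu$.

The bound in AS4 implies, by scaling $y$, that $H(x,\cdot)$ is $L$-Lipschitz. Hence
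$$\|H(x_i,y_i)-H(x_{i-1},\bar\lambda)\|\lesssim\mu.$$
If $J(x_i)v=0$, then $\|J(x_{i-1})v\|^2/\mu\le L^2t_i^2\|v\|^2/\mu\lesssim\mu\|v\|^2$. The result follows from (6.1) and the identity $\nabla_{xx}\Phi=H+J^TJ/\mu$. □

No algorithm can use a larger order of $\mu$ if its final point must be approximately second-order critical *for the subproblem*. To see this, take
$$f(u,v)=|v|^3/3+uv,\qquad c(u,v)=u,\qquad\mathcal B=[-1,1]^2.$$
For $\epsilon<1/2$, an $\epsilon$-critical point is interior and has $|v|\le\sqrt{2\epsilon}$. For every $\lambda$, the second derivative of $\Phi$ along $(-\mu,1)$ is $2|v|-\mu$. So $\nabla_{xx}\Phi\succeq-\sqrt\epsilon I$ and $\mu\le1$ force $\mu\le5\sqrt\epsilon$. In particular, Theorem 4.2 could not hold if subproblems had to be solved to local optimality.

## 7 Lower bounds

Let $\mathcal B=\Re^n$, $q=1$ and $\lambda_0=0$, and fix $\mu\in(0,1]$. A *shifted Newton method* is one with the following properties.

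- **(N1)** Each step solves $(\nabla_{xx}\Phi+\zeta I)s=-\nabla_x\Phi$, where $\zeta\ge0$ and the matrix is positive definite. The shift $\zeta$ is otherwise arbitrary.
- **(N2)** After each step the multipliers are kept, or replaced by the first-order estimate, or replaced by (5.2).
- **(N3)** For constants $\eta\in(0,1)$ and $K$, independent of $\epsilon$ and $\mu$, each step has $\delta_i\ge-\eta Q(s_i)$, and $\sum_i\delta_i\le K$.

The first part of (N3) is the usual acceptance test. The second part prevents multiplier updates from undoing an unbounded amount of progress. For our algorithm, both follow from Lemmas 5.1 and 4.4.

**Theorem 7.1** *For each $\epsilon\in(0,1)$ there are two problems in three variables, with feasible starting points, that satisfy AS1–AS4 with $\Omega=\Re^3$. Their constants and $\Delta_0$ are independent of $\epsilon$ and $\mu$, and the following hold.*

*(i) On the first, a method satisfying (N1) and (N2) needs at least $\mu\epsilon^{-2}/6$ steps to reach an $\epsilon$-critical pair.*

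*(ii) Let $C=72^2K/\eta$ and $\mu<1/C$. On the second, a method satisfying (N1) and (N3) needs at least $(C\mu)^{-1/3}\epsilon^{-4/3}$ steps. Here the multipliers may be arbitrary, and the matrix in (N1) need only be positive semidefinite.*

**Proof.** Fix a smooth convex function $\phi$ that equals $-3z$ for $z\le1$ and is constant for $z\ge2$.

(i) Take
$$f(z,u,v)=\phi(\epsilon z)+\sin u\sin v,\qquad c(z,u,v)=u,$$
and start at the origin. By (N1) and (N2), $u$, $v$ and $\lambda$ remain zero. The $(u,v)$ block of $\nabla_{xx}\Phi$ is then
$$\begin{pmatrix}1/\mu&1\\1&0\end{pmatrix},$$
whose least eigenvalue lies in $[-\mu,-\mu/2]$. Thus $\zeta>\mu/2$. While $z\le1/\epsilon$, we have $r\ge3\epsilon$, and a step increases $z$ by $3\epsilon/\zeta<6\epsilon/\mu$. This proves (i).

(ii) Identify $\Re^2$ with the complex plane. Take
$$f(z,p)=\phi(\epsilon z),\qquad c(z,p)=p-e^{\mathrm iz},$$
and start at $(0,1)$. The feasible set is a helix, and $\|J^Tv\|\ge\|v\|$ everywhere. While $z\le1/\epsilon$, every multiplier gives $r\ge3\epsilon/\sqrt2$.

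Consider a step $s=(\vartheta,d)$ from such a point. After rotating the plane we may assume $e^{\mathrm iz}=1$. Put
$$\hat c=c+\mu\lambda,\qquad a={\rm Re}\,\hat c,\qquad\xi=\mu\zeta,\qquad P=-\mu Q(s),\qquad\chi=\min\{1,|\vartheta|\}.$$
We show that
$$P\ge\chi^4/72^2.\tag{7.1}$$

By (N1),
$$P=\tfrac\mu2s^T(\nabla_{xx}\Phi+\zeta I)s+\tfrac\xi2\|s\|^2.$$
The variable ${\rm Re}\,p$ is decoupled in this matrix, and ${\rm Re}\,d=-a/(1+\xi)$. Hence
$$P\ge\tfrac12\xi\|s\|^2\quad\text{and}\quad P\ge\frac{a^2}{2(1+\xi)}.$$
If $\xi\ge1$, the first inequality proves (7.1).

Suppose that $\xi<1$. Then $|a|\le2\sqrt P$. The rows of (N1) corresponding to $p$ read $\hat c+Js=-\xi d$, so $|\hat c+Js|\le\sqrt{2P}$. The linearization error of $c$ is $w=1+\mathrm i\vartheta-e^{\mathrm i\vartheta}$. Since $\Phi$ does not increase and $\phi$ is convex,
$$P\ge\mu\big(\Phi(x+s)-\Phi(x)-Q(s)\big)\ge\tfrac12|\hat c+Js+w|^2-\tfrac12|\hat c+Js|^2-\tfrac12a\vartheta^2.$$
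The right side is at least $\frac14|w|^2-2P-\sqrt P\,\vartheta^2$.

Now $1-\cos\vartheta\ge\vartheta^2/3$ for $|\vartheta|\le2$, and $|\vartheta-\sin\vartheta|\ge|\vartheta|/2$ otherwise. So $|w|\ge|\vartheta|\chi/3$, and
$$\vartheta^2\chi^2/36\le3P+\sqrt P\,\vartheta^2.$$
One of the two terms on the right is at least half the left side. Either alternative gives (7.1).

Let $N$ be the first step after which $z>1/\epsilon$. By (7.1) and (N3), $\sum_{i\le N}\chi_i^4\le C\mu<1$. Hence $\chi_i=|\vartheta_i|$ for these steps. Hölder's inequality gives
$$1/\epsilon\le\sum_{i\le N}|\vartheta_i|\le N^{3/4}(C\mu)^{1/4},$$
which proves (ii). □

The algorithm of Section 5 meets these hypotheses on both problems when it takes global minimizers of its model. Such a step minimizes $Q$ on a sphere, so its shifted matrix is positive semidefinite. On the first problem the matrix is definite, because $\zeta\ge2\sigma\mu$. Thus (1.3) is sharp for small $\mu$.

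Moreover, a shifted Newton method can have a uniform $O(\epsilon^{-3/2})$ bound only if $\mu=O(\sqrt\epsilon)$, by (i), and $\sqrt\epsilon=O(\mu)$, by (ii). For the quadratic penalty method, where $\lambda\equiv0$, the bound $\sum_i\delta_i\le K$ is automatic. With fixed $\mu=O(\epsilon)$, steps satisfying (N1) and the acceptance test therefore number at least a multiple of $\epsilon^{-5/3}$.

Theorem 7.1 does not cover varying $\mu$, second-order corrections, or steps computed in subspaces.

## 8 Extensions

### 8.1 Unknown regularization weight

The constant $\bar\sigma$ need not be known. Keep $\alpha\le\bar\alpha$ and start with $\sigma=1$. Double $\sigma$ and recompute the step whenever (5.3) fails. Also double it, instead of reducing any penalty parameter, after an outer iteration in which (3.3) fails.

The first event cannot occur once $\sigma\ge\bar\sigma$. The second cannot occur in an outer iteration that begins with $\sigma\ge\bar\sigma$. Hence $\sigma<4\bar\sigma$ throughout. Each of the boundedly many failures contributes at most $\kappa_1^2\nu^2$ to $\sum_k\varphi_k$. The proofs of Lemma 4.4 and Theorem 5.2 therefore apply with different constants.

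### 8.2 The rank condition near the feasible set

Suppose that $x_0$ is feasible and that (2.2) holds only on
$$\Omega=\{x\in\mathcal B\mid\|c(x)\|\le\bar\eta\}.$$
The bound on $c(x_i)$ in Lemma 4.4 uses (2.2) only at $x_0,\dots,x_{i-1}$. It gives $\|c(x_i)\|^2\le\kappa_2\Delta_0\max_j\mu_{0,j}$, where $\Delta_0$ is now independent of $\mu_0$. By induction, the iterates of either inner solver remain in $\Omega$ when $\mu_0$ is small enough.

If $\mathcal B$ is compact, the argument of Corollary 4.3 provides such an $\Omega$ whenever the rank condition holds at every feasible point. In that case AS3 follows from assumptions on the problem and the starting data alone.

## 9 Conclusion

Under a rank condition, an augmented Lagrangian method with a relative stopping rule can keep all its penalty parameters away from zero. It needs neither a second-order condition nor a unique limit point. For shifted Newton inner iterations with fixed $\mu$, however, a parameter independent of the accuracy is not the best choice in the worst case. The best order is $\sqrt\epsilon$, and it yields the optimal complexity of unconstrained second-order optimization.

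Our bounds count evaluations, not the work of computing steps. We have not studied local rates or rank-deficient constraints, and the constants have not been tuned for computation.

## References

E. G. Birgin, D. Fernández and J. M. Martínez. The boundedness of penalty parameters in an augmented Lagrangian method with constrained subproblems. *Optimization Methods and Software*, **27**, 2012.

E. G. Birgin and J. M. Martínez. Complexity and performance of an augmented Lagrangian algorithm. *Optimization Methods and Software*, **35**, 2020.

J. Bolte, S. Sabach and M. Teboulle. Nonconvex Lagrangian-based optimization: monitoring schemes and global convergence. *Mathematics of Operations Research*, **43**, 2018.

Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, **184**, 2020.

C. Cartis, N. I. M. Gould and Ph. L. Toint. On the evaluation complexity of cubic regularization methods for potentially rank-deficient nonlinear least-squares problems and its relevance to constrained nonlinear optimization. *SIAM Journal on Optimization*, **23**, 2013.

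A. R. Conn, N. I. M. Gould, A. Sartenaer and Ph. L. Toint. Convergence properties of an augmented Lagrangian algorithm for optimization with a combination of general equality and linear constraints. *SIAM Journal on Optimization*, **6**, 1996.

A. R. Conn, N. I. M. Gould and Ph. L. Toint. A globally convergent augmented Lagrangian algorithm for optimization with general constraints and simple bounds. *SIAM Journal on Numerical Analysis*, **28**, 1991.

Z. Dostál. Inexact semimonotonic augmented Lagrangians with optimal feasibility convergence for convex bound and equality constrained quadratic programming. *SIAM Journal on Numerical Analysis*, **43**, 2005.

Z. Dostál, A. Friedlander and S. A. Santos. Augmented Lagrangians with adaptive precision control for quadratic programming with simple bounds and equality constraints. *SIAM Journal on Optimization*, **13**, 2003.

D. Fernández and M. V. Solodov. Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. *SIAM Journal on Optimization*, **22**, 2012.

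P. E. Gill and D. P. Robinson. A primal-dual augmented Lagrangian. *Computational Optimization and Applications*, **51**, 2012.

N. I. M. Gould. On the convergence of a sequential penalty function method for constrained minimization. *SIAM Journal on Numerical Analysis*, **26**, 1989.

F. Goyens and G. N. Grapiglia. Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints. arXiv:2601.02134, 2026.

G. N. Grapiglia and Y. Yuan. On the complexity of an augmented Lagrangian method for nonconvex optimization. *IMA Journal of Numerical Analysis*, **41**, 2021.

W. W. Hager. Analysis and implementation of a dual algorithm for constrained optimization. *Journal of Optimization Theory and Applications*, **79**, 1993.

C. He, Z. Lu and T. K. Pong. A Newton-CG based augmented Lagrangian method for finding a second-order stationary point of nonconvex equality constrained optimization with complexity guarantees. *SIAM Journal on Optimization*, **33**, 2023.

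M. R. Hestenes. Multiplier and gradient methods. *Journal of Optimization Theory and Applications*, **4**, 1969.

B. Liu, K. Deng, Z. Wang and Z. Wen. A fixed-penalty linearized augmented Lagrangian method with classical multiplier updates. arXiv:2608.19847, 2026.

Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, **108**, 2006.

M. J. D. Powell. A method for nonlinear constraints in minimization problems. In R. Fletcher, ed., *Optimization*, Academic Press, 1969.

Y. Xie and S. J. Wright. Complexity of proximal augmented Lagrangian for nonconvex optimization with nonlinear equality constraints. *Journal of Scientific Computing*, **86**, 2021.

J. Zhang and Z.-Q. Luo. A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization. *SIAM Journal on Optimization*, **32**, 2022.

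L. Zhu and J. Li. Nonconvex composite functional constraints via first-order augmented Lagrangian methods under local regularity. arXiv:2607.08954, 2026.
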